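# BAL-DPO: Balanced Negative Selection with Optimal Relative Logit Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-negative Direct Preference Optimization (DPO) compares one preferred response with a pool of $N$ rejected responses. MASS-DPO trains on $n$ of these negatives and bounds the resulting relative logit error by $\widetilde O(d/\sqrt n)$, where $d$ is the feature dimension. We determine the optimal rate for the same unweighted loss, estimator and error measure. For $n\le N/2$ it is
$$\Theta\Big(\sqrt{\min\{d,\log N,n\}}\,\big/\,n\Big).$$
It is attained in polynomial time by BAL-DPO, a selection rule that runs before training and does not know the full-pool optimum. We also prove a stronger, pool-dependent bound: every pool contains $n$ negatives with error $O(\sqrt h/n)$, where $h\le\min\{d,\log_2N\}$ is determined by the spectrum of the features. This bound is optimal for every value of $h$. It gives error $O(1/n)$ on pools of arbitrarily large dimension and size. A new selection rule is necessary, since the D-optimal rule can have constant error after selecting a third of the pool.

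## 1 Introduction

DPO [1] fits a policy directly to preference comparisons. Its Plackett–Luce (PL) extension [2] uses many rejected responses per prompt, and each one adds to the cost of training. This raises the question of how well $n$ negatives can reproduce the policy trained on all $N$.

Surana et al. [3] measure the difference by the *relative logit error*, the largest change in the margin between two candidates. Their main theorem bounds it by $\widetilde O(d\sqrt{\log(1/\delta)/n})$ for greedy D-optimal selection, under boundedness, curvature, diversity and Fisher-compatibility assumptions. The constant in their proof contains $(q^0_{\min})^{-1/2}$, where $q^0_{\min}$ is the smallest softmax weight in the pool. This factor is at least $\sqrt N$.

We keep their training problem and change only the selection. We show that the logit error is governed by the inner products between one vector, the error in the gradient, and the candidate features. These inner products can be of order $1/n$ even when the vector has length of order $1/\sqrt n$. Making them small is a vector balancing problem. Solving it reduces the budget for error $\varepsilon$ from $\widetilde O(d^2/\varepsilon^2)$ to $O(\sqrt h/\varepsilon)$.

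Our contributions are the following.

- We prove the bound $O(\sqrt{\min\{h,n\}}/n)$, with no hidden logarithm and no diversity, compatibility or minimum-weight condition (Theorem 5.1).
- We give a polynomial-time rule with the optimal worst-case rate. When at least $\min\{d,\log N\}$ prompts share the parameter, its error is $O(1/n)$ (Theorem 5.2).
- We prove matching lower bounds for all subsets (Theorem 5.3), and show that the error of D-optimal selection need not decrease with the budget (Proposition 5.5).

## 2 Related Work

**Sample selection for preference optimization.** Kveton et al. [4] prove a $\widetilde O(d/\sqrt n)$ logit bound for selecting pairwise comparisons, and remark that a union bound would give $\widetilde O(\sqrt{d\log N/n})$. MASS-DPO [3] carries this approach to negatives within a prompt. We know of no later improvement for that problem. Its appendix bounds the parameter error by an ellipsoidal norm of the gradient error. Our Lemma 4.2 starts from the same first-order identity, but works in the seminorm defined by the candidates and is two-sided. Gradient matching [5] and Carathéodory arguments [6] are established tools for selecting weighted examples under additive losses. Here the loss is not additive over negatives, and weights are not allowed.

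**Thinning and attention coresets.** Balancing tensor features to compress kernel sums is a known technique [7, 8]. For softmax attention, it gives guarantees for given queries [9, 10] and coresets of size about $\sqrt d/\varepsilon$ for all bounded queries [11, 12]. Our algorithm adapts this technique. In particular, the exponential feature map and the use of the Gram–Schmidt walk [13] on its Gram matrix come from this literature. Those works approximate a softmax average, whereas we study the trained policy. Their union bounds also cost a factor $\sqrt d$ or $\sqrt{\log N}$, which Theorem 5.1 avoids.

**The Komlós problem.** Guo, Fang and Lu [14] proved the Komlós conjecture through a signing criterion for convex bodies that support a nearly translation-invariant density; see also [15]. The use of Fisher information and squared-cosine densities in balancing is due to Smirnov and Vershynin [16]. A related criterion in terms of isotropic log-concave measures appears in [17]. We use the criterion of [14] with an explicit density adapted to an arbitrary family of linear tests (Lemma 4.4).

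## 3 Preliminaries

### 3.1 Multi-negative Preference Optimization

Fix a prompt $x$, a preferred response $y^*$, and negatives $y_i$ indexed by $\mathcal C=[N]$, with $N\ge2$. As in [3], the policy is log-linear: $\pi(y\mid x;\theta)\propto\exp(\phi(x,y)^\top\theta)$ with $\theta\in\mathbb R^d$. Put
$$\phi_i=\phi(x,y_i)-\phi(x,y^*),\qquad b_i=\log\frac{\pi_{\rm ref}(y^*\mid x)}{\pi_{\rm ref}(y_i\mid x)}.$$
For $S\subseteq\mathcal C$, scale $\beta>0$ and ridge $\gamma>0$, the PL loss and its regularized minimizer are
$$L(\theta;S)=\log\Big(1+\sum_{i\in S}e^{\beta(\phi_i^\top\theta+b_i)}\Big),\qquad
\theta_S=\arg\min_\theta\Big[L(\theta;S)+\frac\gamma2\|\theta\|^2\Big].$$
With $\theta_*=\theta_{\mathcal C}$, the relative logit error is
$$\mathcal E_{\rm rel}(S)=\max_{i,j\in\mathcal C}\big|(\phi_i-\phi_j)^\top(\theta_S-\theta_*)\big|.$$

In the *batch* problem, $k$ fixed prompts share $\theta$ and each has $N$ negatives. We select $n$ per prompt, average the $k$ losses, and take the maximum error over prompts.

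### 3.2 Vector Balancing

The norm $\|\cdot\|$ is Euclidean, and $C$ denotes an absolute constant that may change between occurrences. A random vector $Z$ is $s$-subgaussian if $\mathbb Ee^{\langle u,Z\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$. We use two results from the literature.

**Fact 3.1** ([13, Theorem 1.4]). *Given $v_1,\dots,v_N$ of norm at most one and $p\in[0,1]$, the Gram–Schmidt walk started at $(2p-1)\mathbf 1$ returns, in polynomial time, a random $T\subseteq[N]$ such that $\sum_i(\mathbf 1_T(i)-p)v_i$ is $C$-subgaussian.*

**Fact 3.2** ([14, Corollary 2.3]). *Let $\mathcal B\subset\mathbb R^D$ be nonempty, bounded, open and convex, with $\mathcal B=-\mathcal B$. Suppose a probability density $P\in W^{1,1}(\mathbb R^D)$ vanishes outside $\mathcal B$ and satisfies $\int|\partial_vP|\le s\|v\|$ for all $v$. Then every finite family of vectors of norm at most $1/(3s)$ has a signed sum in $\mathcal B$.*

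We also use standard *greedy rounding*. For $i=1,\dots,N$ in turn, choose $\xi_i\in\{-p,1-p\}$ to minimize $\|\sum_{j\le i}\xi_jv_j\|$, and let $T=\{i:\xi_i=1-p\}$. A mean-zero random choice would add at most $p$ to the expected squared norm at each step. Hence
$$\Big\|\sum_i(\mathbf 1_T(i)-p)v_i\Big\|\le\sqrt{pN}.\tag{1}$$

## 4 BAL-DPO: Balanced Negative Selection

### 4.1 Setting

**Assumption 4.1.** The feature differences satisfy $\|\phi_i\|\le L_\phi$.

Normalize by setting
$$z_i=\phi_i/L_\phi,\qquad w_i=e^{\beta b_i},\qquad t=\beta L_\phi\theta,\qquad\lambda=\beta^2L_\phi^2/\gamma .$$
The objective becomes $f_S(t)+\|t\|^2/(2\lambda)$, where $f_S(t)=\log(1+\sum_{i\in S}w_ie^{z_i^\top t})$. Denote its minimizer by $t_S$, and put $t_*=t_{\mathcal C}$. Define the *pool seminorm*
$$\|u\|_{\mathcal C}=\max_{i\in\mathcal C}|z_i^\top u|\le\|u\|.$$
The gradient and Hessian of $f_S$ are the mean and covariance of a distribution on $\{0\}\cup\{z_i:i\in S\}$. Therefore
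$$\|\nabla f_S\|\le1,\qquad 0\le u^\top\nabla^2f_S\,u\le\|u\|_{\mathcal C}^2.\tag{2}$$

Let $R>0$ be a known bound on $\|t_*\|$. Since $t_S=-\lambda\nabla f_S(t_S)$, the choice $R=\lambda$ is always valid. Under the assumption $\|\theta_*\|\le R_\theta$ of [3], so is $R=\beta L_\phi R_\theta$.

Put $a_i=w_ie^{z_i^\top t_*}$, and write $\bar w,\bar a$ for averages over the pool. The imbalance of the weights is measured by
$$\Gamma=\frac{\max\{1,w_1,\dots,w_N\}}{\bar w},\qquad
\Gamma_*=\frac{\max\{1,a_1,\dots,a_N\}}{\bar a}\le\Gamma e^{2R}.$$
The assumption $|b_i|\le L_b$ of [3] gives $\Gamma\le e^{2\beta L_b}$. Bounded $\Gamma$ is a weaker condition, since it allows negatives of arbitrarily small weight. Finally, let
$$K_+=\frac{\lambda(2+\sqrt\lambda)}{\beta},\qquad K_-=\frac{\lambda}{\beta(1+\lambda)},\qquad g_S=\nabla f_S(t_*)-\nabla f_{\mathcal C}(t_*).$$

**Lemma 4.2 (Two-Sided Logit Stability).** *Every $S$ satisfies $\mathcal E_{\rm rel}(S)\le K_+\|g_S\|_{\mathcal C}$. If $0\in\operatorname{conv}\{z_i:i\in\mathcal C\}$, then also $\mathcal E_{\rm rel}(S)\ge K_-\|g_S\|_{\mathcal C}$. Both statements hold for batches, with $g_S$ averaged over prompts, the seminorm taken over all $kN$ candidates, and the hull condition imposed on each prompt.*

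Fix $p=n/N$. For a set $T\subseteq\mathcal C$ of any size, define
$$X_T=\sum_i(\mathbf 1_T(i)-p)a_i,\qquad Y_T=\sum_i(\mathbf 1_T(i)-p)a_iz_i .$$

**Lemma 4.3 (Gradient Error).** *For each prompt and each $S$,*
$$g_S=\frac{Y_S-X_S\nabla f_S(t_*)-(1-p)\nabla f_{\mathcal C}(t_*)}{1+n\bar a}.$$

Both lemmas are proved in Appendix A. They reduce selection to controlling $|S|-n$, $X_S$ and $\|Y_S\|_{\mathcal C}$.

### 4.2 Negative Selection via Vector Balancing

Each of these quantities is a maximum of linear tests of a rounding error. The next lemma shows that the cost of many tests depends on their overlap and not on their number.

**Lemma 4.4 (Balancing Against Overlapping Tests).** *Let $u_1,\dots,u_J$ and $v_1,\dots,v_N$ be vectors in $\mathbb R^D$ of norm at most one. Suppose $\sum_ju_ju_j^\top\preceq\Lambda I$, with $\Lambda\ge1$. For every $p\in[0,1]$ there is $T\subseteq[N]$ such that*
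$$\max_j\Big|u_j^\top\sum_i(\mathbf 1_T(i)-p)v_i\Big|\le C\sqrt{\log(2\Lambda)}.$$

The proof is in Appendix B.1. For comparison, Fact 3.1 gives $C\sqrt{\log(2J)}$, and applying the Komlós theorem to the matrix $(u_j^\top v_i)$ gives $C\sqrt\Lambda$.

Lemma 4.4 is existential, and the weights $a_i$ depend on the unknown $t_*$. Algorithm 1 instead balances a feature map that represents these weights for every possible $t_*$.

> **Algorithm 1: BAL-DPO** (run independently on each prompt)
>
> **Input:** $(z_i,w_i)_{i\le N}$, radius $R$, budget $n$, number of prompts $k$.
>
> 1. Set $W=\max\{1,w_1,\dots,w_N\}$ and
> $$G_{ij}=\frac13\Big[1+\frac{w_iw_j}{W^2}\,e^{R(z_i^\top z_j-1)}(1+z_i^\top z_j)\Big].$$
> 2. Compute $v_1,\dots,v_N\in\mathbb R^N$ with Gram matrix $G$.
> 3. Set $p=n/N$. If $\min\{d,\log_2(kN)\}\le kn$, obtain $T$ from Fact 3.1. Otherwise obtain $T$ by greedy rounding.
> 4. Add or remove $\big||T|-n\big|$ arbitrary indices to reach size $n$.
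>
> **Output:** the resulting set $S$.

## 5 Theoretical Analysis

Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of $\sum_iz_iz_i^\top$, padded with zeros. Define the *spectral index* of the pool by
$$h=\min\{r\ge1:\ \Lambda_{r+1}\le2^r\}.$$
Since $\Lambda_{d+1}=0$ and $\Lambda_2\le N/2$, we have $h\le\min\{d,\log_2N\}$.

**Theorem 5.1 (Relative Logit Error Bound).** *Under Assumption 4.1, for every pool and every $1\le n\le N$, there is a set $S$ of exactly $n$ negatives with*
$$\mathcal E_{\rm rel}(S)\le CK_+\Gamma_*\,\frac{\sqrt{\min\{h,n\}}}{n}.$$

The proof is in Appendix B.2. The index is bounded whenever all but a bounded number of eigenvalues are bounded. For example, suppose the response features are independent uniform unit vectors and $L_\phi=2$. The shared term $\phi(x,y^*)$ is a rank-one perturbation of the feature matrix, so the standard bound on the norm of a random matrix gives $\Lambda_2=O(1+N/d)$ with high probability. For $N=O(d)$ and bounded offsets, the error is then $O(1/n)$.

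**Theorem 5.2 (Efficient Selection and Batch Error).** *Consider $k\ge1$ prompts satisfying Assumption 4.1, each with imbalance at most $\Gamma$. For $1\le n\le N$, Algorithm 1 uses $\operatorname{poly}(N,d)$ real operations per prompt. With probability at least $1-\delta$ over its randomness,*
$$\mathcal E_{\rm rel}\le\frac{CK_+\Gamma e^{2R}}{n}\left(1+\sqrt{\frac{\min\{d,\log_2(kN),kn\}+\log(1/\delta)}{k}}\right).$$

The proof is in Appendix B.3. The case $k=1$ is the setting of the main theorem of [3]. The next result shows that a selector cannot do better, even with unlimited computation and knowledge of $\theta_*$.

**Theorem 5.3 (Lower Bounds).** *Fix $\beta,\gamma,L_\phi>0$.*

*(a) Let $n\le N/2$, and let $m$ be an integer with $1\le m\le\min\{d,\log_2N,n\}$. There is a pool with $h\le m$, $\theta_*=0$ and $\Gamma=\Gamma_*\le16/15$ on which every set of $n$ negatives satisfies*
$$\mathcal E_{\rm rel}(S)\ge\frac{K_-}{864}\cdot\frac{\sqrt m}{n}.$$
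*If $m\le2\log_2(N/n)$, all offsets $b_i$ are zero.*

*(b) Let $N>4n$, $1\le\Gamma\le n$ and $k\ge1$. There is a one-dimensional batch of $k$ prompts, each with imbalance $\Gamma$, on which every selection satisfies $\mathcal E_{\rm rel}\ge K_-e^{-\lambda}\Gamma/(6n)$.*

The proof is in Appendix C.1. For $\lambda\le1$ we have $K_+\le6K_-$, so Theorem 5.1 and part (a) agree up to an absolute constant on these pools. Part (b) shows that the batch rate $\Gamma/n$ is optimal however many prompts there are. Taking the largest admissible $m$ in (a) gives the worst-case rate.

**Corollary 5.4 (Optimal Rate).** *For fixed $\beta,\gamma,L_\phi$, uniformly over $d\ge1$ and $1\le n\le N/2$,*
$$\sup_{\text{pools with }\Gamma\le2}\ \min_{|S|=n}\mathcal E_{\rm rel}(S)=\Theta\left(\frac{\sqrt{\min\{d,\log N,n\}}}{n}\right).$$

When $N\ge4n^2$, the pools in Theorem 5.3(a) satisfy all the assumptions of [3] with constants independent of $n,N,d$ (Appendix C.2). In that range the additional assumptions do not permit a better rate. They also do not make D-optimal selection accurate.

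**Proposition 5.5 (Error of D-Optimal Selection).** *For every $N$ divisible by three there is a pool with $d=1$ and $\Gamma_*=1$ on which MASS-DPO, initialized at $\theta_0=\theta_*$, has $\mathcal E_{\rm rel}\ge K_-/2$ for all $1\le n\le N/3$. The assumptions of [3] hold with constants independent of $n$ and $N$.*

Thus the hidden dependence on $q^0_{\min}$ in [3] cannot be removed for their rule. On the same pool, Algorithm 1 has error $O(1/n)$ at any fixed confidence level.

## 6 Conclusion

We determined the optimal dependence of the relative logit error on the budget, dimension and pool size, and attained it with a polynomial-time preprocessing rule. For the best subset, the dimension and pool size can be replaced by the smaller spectral index.

Three questions remain. Our proof of the spectral bound gives no efficient algorithm. Our constants are not matched for large $\lambda$. Finally, for pools restricted to uniformly bounded offsets, our lower bound has $\log(N/n)$ in place of $\log N$, which leaves a gap for that subclass when $N=n^{1+o(1)}$. Our results concern the log-linear model, and we report no experiments.

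## Appendix A: Stability and Gradient Derivations

**Proof of Lemma 4.2.** Put $\Delta=t_S-t_*$ and $M=\int_0^1\nabla^2f_S(t_*+s\Delta)\,ds$. Write $\|u\|_M^2=u^\top Mu$. By (2), $0\preceq M\preceq I$ and $\|u\|_M\le\|u\|_{\mathcal C}$.

Subtracting the two first-order conditions gives $\Delta=-\lambda(g_S+M\Delta)$. Hence $r=\Delta+\lambda g_S$ satisfies
$$r=-\lambda M\Delta=-\lambda Mr+\lambda^2Mg_S .$$
Taking the inner product with $r$,
$$\|r\|^2\le-\lambda\|r\|_M^2+\lambda^2\|r\|_M\|g_S\|_M\le\frac{\lambda^3}{4}\|g_S\|_M^2\le\frac{\lambda^3}{4}\|g_S\|_{\mathcal C}^2 .$$
Therefore
$$\beta\,\mathcal E_{\rm rel}(S)\le2\|\Delta\|_{\mathcal C}\le2\lambda\|g_S\|_{\mathcal C}+2\|r\|\le\lambda(2+\sqrt\lambda)\|g_S\|_{\mathcal C}.$$

For the converse, $\|r\|=\lambda\|M\Delta\|\le\lambda\|\Delta\|_M\le\lambda\|\Delta\|_{\mathcal C}$. Thus $\lambda\|g_S\|_{\mathcal C}\le(1+\lambda)\|\Delta\|_{\mathcal C}$. The hull condition gives $\min_iz_i^\top\Delta\le0\le\max_iz_i^\top\Delta$, so $\beta\,\mathcal E_{\rm rel}(S)\ge\|\Delta\|_{\mathcal C}$.

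The bounds (2) are preserved by averaging over prompts, so the same proof covers batches. ∎

**Proof of Lemma 4.3.** Write $A_S=\sum_{i\in S}a_i$, $\mu_S=\nabla f_S(t_*)$ and $\mu=\mu_{\mathcal C}$. Then $X_S=A_S-pA_{\mathcal C}$ and $Y_S=(1+A_S)\mu_S-p(1+A_{\mathcal C})\mu$. Consequently
$$Y_S-X_S\mu_S=(1+pA_{\mathcal C})(\mu_S-\mu)+(1-p)\mu .$$
Substitute $pA_{\mathcal C}=n\bar a$. Optimality of $t_*$ was not used, so the identity also holds for each prompt at the batch optimum. ∎

## Appendix B: Proofs of the Relative Logit Error Bounds

### B.1 Balancing Against Overlapping Tests

**Proof of Lemma 4.4.** Discard zero tests and append the $D$ coordinate vectors, so that now $\sum_ju_ju_j^\top\preceq2\Lambda I$. Set $\tau=\sqrt{2\log(8\Lambda)}>2$ and
$$\mathcal B=\{s\in\mathbb R^D:\ |u_j^\top s|<\tau+\pi/2\text{ for all }j\}.$$
This set is bounded, open, convex and symmetric.

*Step 1: the density.* Define
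$$\psi(y)=\begin{cases}1,&|y|\le\tau,\\ \cos^2(|y|-\tau),&\tau<|y|<\tau+\pi/2,\\ 0,&\text{otherwise.}\end{cases}$$
The function $\psi$ is even and log-concave, and it has a Lipschitz derivative. Let $\omega(y)=2\sec^2(|y|-\tau)$ in the middle range and $\omega(y)=0$ elsewhere. Then $\omega=-(\log\psi)''$ almost everywhere on $\{\psi>0\}$, and $\int\omega\psi=2\pi$. Let
$$P(s)\propto e^{-\|s\|^2/2}\prod_j\psi(u_j^\top s).$$
This probability density is positive exactly on $\mathcal B$, and its gradient is Lipschitz on $\mathbb R^D$. Expectations below are over $s\sim P$.

*Step 2: each test contributes little curvature.* Fix $j$. The density of $u_j^\top s$ has the form $\psi(y)e^{-y^2/2}\ell(y)$. Here $\ell(y)$ is a constant multiple of the integral, over the hyperplane $u_j^\top s=y$, of
$$\exp\Big(-\tfrac12\big[\|s\|^2-(u_j^\top s)^2\big]\Big)\prod_{j'\ne j}\psi(u_{j'}^\top s).$$
This integrand is even, and it is log-concave because $\|u_j\|\le1$. Marginals of log-concave functions are log-concave (Prékopa's theorem). So $\ell$ is even and log-concave, and hence nonincreasing in $|y|$. It follows that
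$$1\ge\ell(\tau)\int_{-\tau}^{\tau}e^{-y^2/2}dy\ge2\ell(\tau).$$
Since $\omega$ vanishes on $[-\tau,\tau]$,
$$\mathbb E\,\omega(u_j^\top s)\le e^{-\tau^2/2}\ell(\tau)\int\omega\psi\le\frac{\pi}{8\Lambda}\le\frac1{2\Lambda}.\tag{3}$$

*Step 3: Fisher information.* For any $v$, almost everywhere in $\mathcal B$,
$$\frac{\partial_v^2P}{P}=(\partial_v\log P)^2-\|v\|^2-\sum_j\omega(u_j^\top s)(u_j^\top v)^2 .$$
The function $\partial_vP$ is Lipschitz and vanishes outside $\mathcal B$, so $\int_{\mathcal B}\partial_v^2P=0$. Integrating against $P$ and using (3),
$$\mathbb E(\partial_v\log P)^2\le\|v\|^2+\frac1{2\Lambda}\sum_j(u_j^\top v)^2\le2\|v\|^2 .$$
By Cauchy–Schwarz, $\int|\partial_vP|\le\sqrt2\|v\|$. Apply Fact 3.2 to the vectors $v_i/(3\sqrt2)$. For every $I\subseteq[N]$ we obtain signs $\epsilon_i$ with
$$\max_j\Big|u_j^\top\sum_{i\in I}\epsilon_iv_i\Big|\le H:=3\sqrt2\,(\tau+\pi/2).\tag{4}$$

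*Step 4: rounding.* We use the binary rounding argument of [18]. Suppose all coordinates of $x\in[0,1]^N$ are multiples of $2^{-q}$, with $q\ge1$. Let $I$ index the odd multiples, and add $2^{-q}\epsilon_i$ to those coordinates, using the signs in (4). The new vector lies in $[0,1]^N$ and its coordinates are multiples of $2^{-(q-1)}$. Each test of $\sum_ix_iv_i$ changes by at most $2^{-q}H$.

Repeating this step reaches a vector in $\{0,1\}^N$ with total change at most $H$. This proves the lemma for dyadic $p$. The general case follows by taking limits, as there are finitely many sets $T$. ∎

### B.2 The Spectral Bound

**Proof of Theorem 5.1.** Let $B=\max\{1,a_1,\dots,a_N\}$ and
$$v_i=\tfrac1{\sqrt3}\big(1,\ a_i/B,\ a_iz_i/B\big)\in\mathbb R^{2+d}.$$
These vectors have norm at most one, and
$$\sum_i(\mathbf 1_T(i)-p)v_i=\tfrac1{\sqrt3}\big(|T|-n,\ X_T/B,\ Y_T/B\big).$$

Let $\Pi$ be the orthogonal projection onto the span of the top $h$ eigenvectors of $\sum_iz_iz_i^\top$. Let $\mathcal N$ be a $1/2$-net of the unit sphere of that span, with $|\mathcal N|\le5^h$. Use the following tests:

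- the first two coordinate vectors;
- $(0,0,u)$ for $u\in\mathcal N$;
- $(0,0,(I-\Pi)z_j)$ for $j\in\mathcal C$.

The sum of their outer products is at most $(5^h+\Lambda_{h+1})I\preceq(5^h+2^h)I$. Lemma 4.4 gives a set $T$ for which all tests are at most $C\sqrt h$ in absolute value. For each candidate $j$,
$$|z_j^\top Y_T|\le\|\Pi Y_T\|+|z_j^\top(I-\Pi)Y_T|,\qquad\|\Pi Y_T\|\le2\max_{u\in\mathcal N}|u^\top Y_T|.$$
Hence
$$\big||T|-n\big|+\frac{|X_T|+\|Y_T\|_{\mathcal C}}{B}\le C\sqrt h .$$
If $n<h$, choose $T$ by greedy rounding instead. By (1), the same inequality then holds with $\sqrt n$ on the right.

Add or remove $\big||T|-n\big|$ indices to obtain $S$ of size $n$. Each change moves $X_T$ by at most $B$, and moves $Y_T$ by a vector of norm at most $B$. Lemma 4.3 and (2) give
$$\|g_S\|_{\mathcal C}\le\frac{\|Y_S\|_{\mathcal C}+|X_S|+1}{n\bar a}\le C\Gamma_*\frac{\sqrt{\min\{h,n\}}}{n}.$$
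Lemma 4.2 completes the proof. ∎

### B.3 The Algorithm

**Proof of Theorem 5.2.** Here $t_*$ is the batch optimum. It does not depend on the algorithm's randomness. Put $\eta=\Gamma e^{2R}/n$.

*Step 1: the feature map.* Fix a prompt. In the Hilbert sum of the tensor powers of $\mathbb R^d$, define
$$\Psi(z)=e^{-R/2}\bigoplus_{q\ge0}\sqrt{R^q/q!}\;z^{\otimes q},\qquad\text{so that}\quad\langle\Psi(z),\Psi(z')\rangle=e^{R(z^\top z'-1)}.$$
Thus $\|\Psi(z)\|\le1$ when $\|z\|\le1$. The vectors
$$\tilde v_i=\tfrac1{\sqrt3}\Big(1,\ \tfrac{w_i}{W}\,\Psi(z_i)\otimes(1,z_i)\Big)$$
have norm at most one and Gram matrix $G$. So step 2 of the algorithm is well defined, and the running time follows from Fact 3.1.

The $v_i$ are isometric images of the $\tilde v_i$. Therefore Fact 3.1 or (1), according to the branch taken, applies to $Z=\sum_i(\mathbf 1_T(i)-p)\tilde v_i$. With $B=We^R$, we have for all $(\alpha,u)\in\mathbb R^{1+d}$
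$$|T|-n=\sqrt3\,\langle Z,(1,0)\rangle,\qquad
\frac{\alpha X_T+u^\top Y_T}{B}=\sqrt3\,\big\langle Z,\big(0,\Psi(t_*/R)\otimes(\alpha,u)\big)\big\rangle.\tag{5}$$

*Step 2: the gradient error of one prompt.* We have $B\ge\max\{1,a_1,\dots,a_N\}$. Also $\bar a\ge e^{-R}\bar w$, so $B/(1+n\bar a)\le\eta$. Accounting for the size correction, Lemma 4.3 gives
$$g_S=\frac{Y_T}{1+n\bar a}+r,\qquad\|r\|\le\eta\zeta,\qquad\zeta=1+\frac{|X_T|}{B}+2\big||T|-n\big|.\tag{6}$$

In the greedy branch, $\|Z\|\le\sqrt n$. Then (5) and (6) give $\|g_S\|\le C\eta\sqrt n$ for every prompt. The minimum in the theorem equals $kn$ in this branch, so Lemma 4.2 proves the claim.

*Step 3: averaging over prompts.* In the other branch, (5) shows that $|T|-n$, $X_T/B$ and $Y_T/B$ are $C$-subgaussian. In particular, $\mathbb Ee^{\zeta^2/C}\le2$ for a suitable $C$.

Index the prompts by $l$. Independence gives $\mathbb E\exp(\sum_l\zeta_l^2/C)\le2^k$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1-\delta/2$,
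$$\frac1k\sum_l\zeta_l\le C\Big(1+\sqrt{\log(2/\delta)/k}\Big).$$

Let $\bar Y$ be the average over prompts of $Y_T/(1+n\bar a)$. By independence, it is $(C\eta/\sqrt k)$-subgaussian. Take a union bound either over the $kN$ candidates or over a $1/2$-net of the unit sphere of size at most $5^d$, whichever gives the smaller bound. With probability at least $1-\delta/2$,
$$\|\bar Y\|_{\mathcal C}\le C\eta\sqrt{\frac{\min\{d,\log_2(kN)\}+\log(2/\delta)}{k}}.$$
Average (6) over the prompts and apply Lemma 4.2. ∎

## Appendix C: Lower Bounds and Technical Assumptions

### C.1 Lower Bounds for All Subsets

**Proof of Theorem 5.3(a).** We construct points $x_i$ of norm at most $\sqrt2$, one of which is zero, and weights $0<w_i\le1$. Write $w(S)=\sum_{i\in S}w_i$ and $\bar x=\sum_iw_ix_i/w(\mathcal C)$. The pool is
$$z_i=(x_i-\bar x)/3,\qquad b_i=\beta^{-1}\log w_i .$$
Then $\|z_i\|\le1$ and $\sum_iw_iz_i=0$. Hence $t_*=0$, and the hull condition of Lemma 4.2 holds.

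For $|S|=n$, put $s=\sum_{i\in S}w_i(x_i-\bar x)$. Then $g_S=s/(3+3w(S))$, and the denominator is at most $6n$. Each $x_i$ is three times the difference of two vectors $z_j$, so
$$\|g_S\|_{\mathcal C}\ge\frac{1}{36n}\max_i|x_i^\top s| .$$
By Lemma 4.2, it suffices to ensure that $\max_i|x_i^\top s|\ge\sqrt m/24$ for every $S$. Let $Q=\lfloor N/(2n)\rfloor$, so that $Qn/N\in(1/4,1/2]$.

If $m\le7$, take $Q$ copies of $e_1$ and $N-Q$ zeros, all of weight one. Then $h=1$. Also $e_1^\top s$ is an integer minus $Qn/N$, so $|e_1^\top s|\ge1/4\ge\sqrt m/24$.

Now let $m\ge8$ and $r=\lfloor m/2\rfloor-3$. Then $r\ge m/9$ and $2^r\le2^{m/2}/8$. With orthonormal vectors $e_0,\dots,e_r$, take:

- $Q$ copies of each of $e_1,\dots,e_r$, with weight one;
- the $2^r$ *probes* $e_0+r^{-1/2}\sum_{l=1}^r\epsilon_le_l$, for $\epsilon\in\{\pm1\}^r$, each with a weight $\nu$ chosen below;
- zeros of weight one in all remaining positions.

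There is at least one zero, because $rQ\le N/2$ and $2^r\le\sqrt N/8$. The points span at most $r+1\le m$ dimensions, so $h\le m$. Put $\alpha=w(S)/w(\mathcal C)$. We choose $\nu$ so that every $S$ of size $n$ satisfies
$$\operatorname{dist}(\alpha Q,\mathbb Z)-\alpha\nu2^r\ge1/8.\tag{7}$$

*Case $2^{m/2}\le N/n$.* Take $\nu=1$, so that all offsets vanish and $\Gamma=1$. Then $\alpha=n/N$. The distance in (7) is at least $1/4$, and $\alpha2^r\le1/8$.

*Case $2^{m/2}>N/n$.* Take $\nu=2^{-r}/8$. Since $2^m\le N$, we have $2^{m/2}<n$, so there are at most $n/8$ probes. Thus $w(S)\in[7n/8,n]$ and $w(\mathcal C)\in[15N/16,N]$, which gives $\Gamma\le16/15$. Also $\alpha Q\in[7/32,8/15]$ and $\alpha\nu2^r\le1/15$. Since $7/32-1/15>1/8$, (7) holds.

Let $w_P$ be the total weight of the selected probes. We have
$$s=\sum_{i\in S}w_ix_i-\alpha\Big(\nu2^re_0+Q\sum_{l=1}^re_l\Big).$$
Each $e_l$ is selected an integer number of times, so
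$$s_0=w_P-\alpha\nu2^r,\qquad|s_l|\ge\operatorname{dist}(\alpha Q,\mathbb Z)-w_P/\sqrt r\quad(1\le l\le r).$$
The probes contain all sign patterns. Therefore
$$\max_i|x_i^\top s|\ge|s_0|+\frac1{\sqrt r}\sum_{l=1}^r|s_l|
\ge\sqrt r\operatorname{dist}(\alpha Q,\mathbb Z)-\alpha\nu2^r\ge\frac{\sqrt r}{8}\ge\frac{\sqrt m}{24}.$$
The terms in $w_P$ cancel: whatever a selected probe corrects in the other coordinates is paid for in the coordinate $e_0$. ∎

**Proof of Theorem 5.3(b).** Use $k$ identical prompts with $z_1=0$, $z_2=\dots=z_N=1$ and all $w_i=1/\Gamma$. The hull condition holds, and $t_*\in[-\lambda,0]$. Put $y=ne^{t_*}/\Gamma$. For each prompt and each $S$ of size $n$,
$$1-f_S'(t_*)\ge\frac1{1+y},\qquad
1-f_{\mathcal C}'(t_*)=\frac{1+1/\Gamma}{1+1/\Gamma+(N-1)y/n}\le\frac1{1+2y}.$$
Since $e^{-\lambda}n/\Gamma\le y\le n/\Gamma$ and $n/\Gamma\ge1$,
$$-g_S\ge\frac{y}{(1+y)(1+2y)}\ge\frac{e^{-\lambda}\Gamma}{6n}.$$
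The same bound holds for the average over prompts, and Lemma 4.2 applies. ∎

### C.2 The Assumptions and Selection Rule of MASS-DPO

Consider a pool with zero offsets and $\sum_iz_i=0$, and take $\theta_0=\theta_*=0$. In the notation of [3], the Fisher vectors are $v_i^0=\phi_i/\sqrt N$. After the indices $I$ have been selected, the design matrix is
$$H=\gamma I_d+\alpha_0\sum_{i\in I}v_i^0(v_i^0)^\top,\qquad0<\alpha_0\le\beta^2.$$
The rule next selects the remaining candidate with the largest score $(v_i^0)^\top H^{-1}v_i^0$. At every step $\gamma I_d\preceq H\preceq\gamma(1+\lambda)I_d$. The four assumptions of [3] hold as follows.

- **Boundedness.** The offsets vanish, and every minimizer satisfies $\|t_S\|\le\lambda$.
- **Curvature scale.** The quantity to be bounded is $\beta^2A/(1+A)$, where $A=\sum_ie^{z_i^\top t}$. On $\|t\|\le\lambda$ it lies in $[\beta^2/(1+e^\lambda),\beta^2]$.
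- **Fisher compatibility.** We have $\gamma I_d+\nabla^2L(\theta_*;S)\succeq H/(1+\lambda)$, so their constant can be taken as $\rho=1/(1+\lambda)$.
- **Diversity.** Suppose at least $n$ candidates have $\|z_i\|\ge c$. One of them is available at each of the $n$ steps. So every score is at most $\kappa=(1+\lambda)/c^2$ times the best available score.

If $N\ge4n^2$, then $m\le\log_2N\le2\log_2(N/n)$, so the pool in Theorem 5.3(a) has zero offsets. Its $Q\ge n$ copies of $e_1$ have $\|z_i\|\ge(1-Q/N)/3\ge1/6$. All four assumptions therefore hold, with $\kappa=36(1+\lambda)$.

**Proof of Proposition 5.5.** Take zero offsets, $N/3$ candidates with $z_i=1$, and $2N/3$ candidates with $z_i=-1/2$. The features sum to zero, so $t_*=0$ and $\Gamma_*=1$. The assumptions hold by the verification above with $c=1$.

In dimension one, the D-optimal score is increasing in $|z_i|$. For $n\le N/3$, the rule therefore selects only candidates with $z_i=1$. Thus $\|g_S\|_{\mathcal C}=n/(n+1)\ge1/2$, and Lemma 4.2 gives $\mathcal E_{\rm rel}(S)\ge K_-/2$. ∎
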